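# Smooth normals and regularity of the minimum time function with an arbitrary closed target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be the minimum time function of a locally Lipschitz differential inclusion with compact convex values and sublinear growth. Cannarsa and Scarinci proved that a proximal subgradient at a point makes $T$ of class $C^2$ near the optimal trajectory, if the target has a $C^2$ boundary, Petrov's condition holds, and the Hamiltonian is $C^2$ at all nonzero covectors. We allow any closed target and drop Petrov's condition. The Hamiltonian need only be $C^k$, $k\ge2$, near the extremal generated by the subgradient, apart from finitely many transversal switchings between $C^k$ branches. In this setting we give a necessary and sufficient condition for $T$ to be $C^k$ near a non-switching, non-terminal point of the trajectory. It consists of a rank condition and the $C^k$ regularity of the Euclidean distance from the target near a short open segment of the terminal normal.

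## Introduction

The purpose of this paper is to determine when the minimum time function of a differential inclusion is smooth near a point where it has a proximal subgradient.

Given a closed target $\mathcal K\subset\mathbb R^n$, let $T(x)$ be the least time in which a solution of

$$\dot y(t)\in F(y(t))\quad\text{a.e.},\qquad y(0)=x, \tag{1}$$

can reach $\mathcal K$. The dynamics enters our hypotheses mainly through the Hamiltonian

$$H(x,p)=\max_{v\in F(x)}\langle -v,p\rangle .$$

The principle that a proximal subgradient at one point forces a value function to be smooth nearby appears in [5] for the calculus of variations and in [6] for Mayer's problem. For the minimum time problem, Frankowska and Nguyen [11] obtained local $C^1$ regularity for parameterized systems. Cannarsa and Scarinci [7, Theorem 6] treated (1). They showed that, if $T$ has a proximal subgradient at $x_0\notin\mathcal K$, then $T$ is $C^2$ near the optimal trajectory from $x_0$, terminal point excluded, provided that:

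- **(i)** $\mathcal K$ is a compact domain with $C^2$ boundary;
- **(ii)** Petrov's controllability condition holds on $\partial\mathcal K$;
- **(iii)** $H$ is $C^2$ on $\mathbb R^n\times(\mathbb R^n\setminus\{0\})$.

Exit time problems with a smooth target were then studied in [15]. Albano, Cannarsa and Scarinci [4, Lemma 2.1] proved the analogous statement for Hörmander vector fields and a smooth boundary, assuming $T$ semiconcave near $x_0$. They deduced that $T$ is then smooth off a closed null set. All these proofs start from a smooth hypersurface and exclude conjugate times, in the spirit of [16].

Other results cover different parts of the problem. For a point target in sub-Riemannian geometry, proximal subgradients lead to points of smoothness [1, 19]. For general closed targets, Nguyen [14] proved that proximal and horizontal subgradients propagate along optimal trajectories. Pointwise second order differentiability of the distance from a closed set in a normed space is studied in [13]. For extremals with switchings, second order optimality conditions are given in [2, 3].

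Our main result, Theorem 3, dispenses with (i) and (ii). It replaces (iii) by a condition on the single extremal $(\bar x,\bar p)$, defined on $[0,\tau]$ with $\tau=T(x_0)$, that starts from $x_0$ and the given subgradient. Near this extremal, $H$ must be $C^k$, except for finitely many transversal switchings between $C^k$ branches. For a non-switching time $t<\tau$, we prove that $T$ is $C^k$ near $\bar x(t)$ **if and only if** both of the following hold:

- the Euclidean distance from $\mathcal K$ is $C^k$ near $\bar x(\tau)+\varepsilon\bar p(\tau)$ for all small $\varepsilon>0$;
- the directions controllable by the linearized system on $[t,\tau]$, together with the second order tangent directions to $\mathcal K$, span $\bar p(\tau)^\perp$.

Both conditions are automatic when $\partial\mathcal K$ is a $C^k$ hypersurface. Thus the theorem of [7] holds without Petrov's condition and with $H$ smooth only on $\{H>0\}$, although $T$ may then be discontinuous. For such Hamiltonians and for targets with the inner sphere property, smoothness of $\partial\mathcal K$ near the terminal point is also necessary (Corollary 1). Theorem 3 further covers bang-bang extremals with transversal switchings, targets of any codimension, and targets with corners. To our knowledge, no such characterization was available for general closed targets.

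There are two complements. Proposition 3 shows that, on an optimal normal extremal of the above type, the subgradient exists automatically after an initial arc with controllable linearization. Theorem 4 treats horizontal subgradients: under the two conditions above, the graph of $T$ lies locally in a $C^k$ hypersurface. Extremals that run along a kink of $H$, or switch infinitely often, are outside our scope. Example 2(c) shows that the conclusion can fail for the former.

We do not use conjugate times. We show instead that, for a manifold of the right dimension, two properties are locally equivalent: it *contains* all the uniform proximal normals to a closed set, or it *consists of* such normals. The Hamiltonian flow carries the first property away from the target and the second one towards it.

Section 1 fixes the notation. Section 2 contains the assumptions and the estimates on trajectories. Section 3 studies smooth normals to closed sets. The sensitivity relations and the regularity results are proved in Section 4.

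## 1. Notation

Throughout, $k\in\{2,3,\dots,\infty,\omega\}$, with $k-1=k$ in the last two cases. Submanifolds are embedded, $B(x,r)$ is a closed ball, and $C$ is a constant that may change from line to line. An inclusion holds *near* a point if it holds after intersecting with some neighborhood of that point.

Let $S\subset\mathbb R^N$ be closed and nonempty, with distance function $d_S$. For $\rho>0$ set

$$\mathcal N_\rho(S)=\Big\{(x,p):\ x\in S,\ p\ne0,\ \langle p,y-x\rangle\le \frac{|p|}{2\rho}|y-x|^2\ \text{ for all } y\in S\Big\}.$$

These sets grow as $\rho$ decreases. A vector $p\neq 0$ is a *proximal normal* to $S$ at $x$ if $(x,p)\in\mathcal N_\rho(S)$ for some $\rho$. We use the following elementary facts (see [8, 10]).

- **(N1)** Let $x\in S$, $p\ne 0$ and $c,r>0$. If $\langle p,y-x\rangle\le c|y-x|^2$ on $S\cap B(x,r)$, then $(x,p)\in\mathcal N_\rho(S)$ with $2\rho=\min\{r,|p|/c\}$.
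- **(N2)** If $x$ is a point of $S$ nearest to $z\notin S$, then $(x,z-x)\in\mathcal N_{d_S(z)}(S)$. If $(x,p)\in\mathcal N_\rho(S)$ and $0<\varepsilon|p|<\rho$, then $x$ is the only point of $S$ nearest to $x+\varepsilon p$.
- **(N3)** The function $d_S$ is differentiable at $z\notin S$ if and only if $z$ has a unique nearest point $\pi(z)$. In that case $\nabla(d_S^2/2)(z)=z-\pi(z)$.

The set $S$ has the *inner sphere property* if every point of $\partial S$ belongs to a closed ball of a fixed positive radius contained in $S$.

Let $f$ be lower semicontinuous and finite at $x$. We write $p\in\partial^{-,P}f(x)$, and call $p$ a *proximal subgradient*, if there are $c,r>0$ such that

$$f(x+h)\ge f(x)+\langle p,h\rangle-c|h|^2\qquad\text{for } |h|\le r. \tag{2}$$

Equivalently, $(p,-1)$ is a proximal normal to the epigraph $\operatorname{epi}f$ at $(x,f(x))$. *Proximal supergradients* are defined by the opposite inequality, with $+c|h|^2$.

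## 2. Assumptions and preliminary results

The target $\mathcal K\subset\mathbb R^n$ is nonempty and closed. The following hypothesis is always in force.

**(SH)** The multifunction $F$ has nonempty compact convex values, is locally Lipschitz, and satisfies $|v|\le C(1+|x|)$ for all $v\in F(x)$.

A *trajectory* is an absolutely continuous solution of $\dot y\in F(y)$. Put

$$\mathcal K_t=\{y(0):\ y\text{ is a trajectory with }y(t)\in\mathcal K\},\qquad \mathcal G=\{(x,t):\ t\ge0,\ x\in\mathcal K_t\}.$$

By compactness of trajectories, $\mathcal G$ is closed. Hence $T(x)=\inf\{t:(x,t)\in\mathcal G\}$ is lower semicontinuous, the infimum is attained on $\mathcal R=\{T<\infty\}$, and

$$\operatorname{graph}T\subset\mathcal G\subset\operatorname{epi}T .$$

Along any trajectory, $T(y(a))\le T(y(b))+b-a$ for $a\le b$, with equality along an optimal one. By [21, Theorem 5.1],

$$H(x,p)=1\qquad\text{whenever } x\in\mathcal R\setminus\mathcal K\text{ and } p\in\partial^{-,P}T(x). \tag{3}$$

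We use the maximum principle in the following form. It is the free endpoint case of [9, Theorem 3.2.6], with time reversed. Here $\partial H$ is Clarke's generalized gradient.

**Theorem 1.** *Let $\ell$ be smooth. Suppose that a trajectory $y$ on $[0,t]$ minimizes $\ell(y(0))$ among all trajectories on $[0,t]$ with the same final point. Then there is an absolutely continuous arc $p$ with $p(0)=-\nabla\ell(y(0))$ and*

$$(\dot p,-\dot y)\in\partial H(y,p)\quad\text{a.e.} \tag{4}$$

A *$C^k$ branch* of $H$ is a $C^k$ function $G$, defined on an open subset of $\mathbb R^n\times(\mathbb R^n\setminus\{0\})$, such that

$$-\nabla_pG(x,p)\in F(x),\qquad \langle\nabla_pG(x,p),p\rangle=G(x,p). \tag{5}$$

The Hamiltonian itself is a branch on any such open set where it is $C^k$. So is $-\langle f(x),p\rangle$, if $f$ is a $C^k$ selection of $F$.

**Definition 1.** A continuous arc $\gamma=(\bar x,\bar p)$ on $[0,\tau]$ is a *simple $C^k$ extremal* if there are times $0=t_0<\dots<t_{m+1}=\tau$, with $m\ge0$, and $C^k$ branches $H_j$ defined near $\gamma([t_j,t_{j+1}])$, with the properties below. We call $t_1,\dots,t_m$ the *switching times*.

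1. On $[t_j,t_{j+1}]$, the arc $\gamma$ solves
$$-\dot x=\nabla_pH_j(x,p),\qquad \dot p=\nabla_xH_j(x,p). \tag{6}$$
Moreover, $H=H_j$ near $\gamma(t)$ for each non-switching $t\in[t_j,t_{j+1}]$.
2. For $1\le j\le m$ we have, near $\gamma(t_j)$,
$$H=\max\{H_{j-1},H_j\},\qquad \kappa_j:=\langle\nabla_xH_{j-1},\nabla_pH_j\rangle-\langle\nabla_pH_{j-1},\nabla_xH_j\rangle>0 .$$

The inequality $\kappa_j>0$ is the usual condition for a regular switching [2, 3]. No nondegeneracy of $\nabla_p^2H_j$ is required. Note that $H$ is constant along $\gamma$.

**Remark 1.** Suppose $H$ is $C^k$ on $\{H>0\}$. Then each point of $\{H=1\}$ starts a simple $C^k$ extremal without switchings on any interval $[0,\tau]$. Indeed, $H$ is conserved, $x$ stays bounded by (SH), and $|\dot p|\le C|p|$ because $F$ is locally Lipschitz. So the solution stays in a compact subset of $\{H=1\}$. By (3), this applies to every proximal subgradient of $T$ on $\mathcal R\setminus\mathcal K$.

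For the rest of this section, $\gamma$ is a simple $C^k$ extremal. The next lemma is standard for control systems (compare [2, Proposition 2.1]).

**Lemma 1.** *There are $\delta>0$, a neighborhood $U$ of $\gamma(0)$, and a Lipschitz map $(s,\lambda)\mapsto\Phi_s(\lambda)$ on $[-\delta,\tau+\delta]\times U$, with $\Phi_0(\lambda)=\lambda$, such that:*

1. *The arc $(X,P)=\Phi_\cdot(\lambda)$ solves (6) for $j=0,\dots,m$ in turn. It switches at times $t_j(\lambda)$, of class $C^{k-1}$ in $\lambda$, at which $H_{j-1}=H_j$. In particular, $X$ is a trajectory. Also, $|P|$ is bounded away from zero.*
2. *Every solution of (4) on $[0,t]\subset[0,\tau+\delta]$ starting at $\lambda\in U$ coincides with $\Phi_\cdot(\lambda)$. Each $\Phi_s$ is injective.*
3. *The map $(s,\lambda)\mapsto(s,\Phi_s(\lambda))$ is a $C^{k-1}$ diffeomorphism near $(\tau,\gamma(0))$.*

*Proof.* Near $\gamma(t)$, with $t$ non-switching, (4) is the differential equation (6), whose right-hand side is $C^{k-1}$.

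Near $\gamma(t_j)$ we have $\partial H\subset\operatorname{co}\{\nabla H_{j-1},\nabla H_j\}$. The derivative of $H_j-H_{j-1}$ along either Hamiltonian field equals $\kappa_j$. Hence it equals $\kappa_j>0$ a.e. along any solution of (4). Such a solution therefore meets $\{H_j=H_{j-1}\}$ at most once while it is near $\gamma(t_j)$. It follows $H_{j-1}$ before the crossing and $H_j$ after it.

Thus (4) has unique local solutions near $\gamma$, in both directions of time. The crossing times are $C^{k-1}$ by the implicit function theorem. Composing finitely many local flows gives $\Phi$, and the same construction in reversed time gives its $C^{k-1}$ inverse. ∎

We extend $\gamma$ to $[-\delta,\tau+\delta]$ by the flow. On $(t_j,t_{j+1})$ define the matrices

$$A(t)=-D_x\nabla_pH_j(\gamma(t)),\qquad Q(t)=\nabla_p^2H_j(\gamma(t)).$$

Let $a_j=\dot{\bar x}(t_j+)-\dot{\bar x}(t_j-)$, and let $M$ solve $\dot M=-MA$ with $M(\tau)=I$. For non-switching times $a<b$ in $[0,\tau]$, set

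$$\mathcal C(a,b)=\operatorname{span}\Big(\{M(s)Q(s)v:\ s\in(a,b)\text{ non-switching},\ v\in\mathbb R^n\}\cup\{M(t_j)a_j:\ a<t_j<b\}\Big).$$

Differentiating the identity in (5) gives $Q\bar p=0$ and $\dot{\bar p}=-A^*\bar p$. Hence $M(t)^*\bar p(\tau)=\bar p(t)$. Also $\langle\bar p(t_j),a_j\rangle=0$, since $H_{j-1}=H_j$ at $\gamma(t_j)$. Consequently $\mathcal C(a,b)\subset\bar p(\tau)^\perp$.

We now construct comparison trajectories on $J=[0,\tau+\delta]$. Let $(X,P)=\Phi_\cdot(\lambda)$, $s\in J$, $h\in\mathbb R^n$, $u\in C(J;\mathbb R^n)$ and $\sigma\in\mathbb R^m$. Consider

$$\dot y=-\nabla_pH_j(y,P-u),\qquad y(s)=X(s)+h, \tag{7}$$

where the index changes from $j-1$ to $j$ at time $t_j(\lambda)-\sigma_j$. With $u=0$ and no switchings, this is the device used in [7, Theorem 3].

**Lemma 2.** *After shrinking $U$ and $\delta$, there are $r_0,C>0$, independent of $\lambda$ and $s$, with the following property. If $\varepsilon:=|h|+\|u\|_\infty+|\sigma|\le r_0$, then (7) defines a trajectory on $J$, and for all $t\in J$,*

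$$|y(t)-X(t)|\le C\varepsilon,\qquad \big|\langle P(t),y(t)-X(t)\rangle-\langle P(s),h\rangle\big|\le C\varepsilon^2. \tag{8}$$

*Suppose moreover that $\lambda=\gamma(0)$ and $s$ is non-switching. Then $y(t)$ is a $C^1$ function of $(h,u,\sigma,t)$ near $(0,0,0,t')$, for each non-switching $t'\in[0,\tau]$. Its differential $w(t)$ with respect to $(h,u,\sigma)$ at the origin satisfies $w(s)=h$ and, for non-switching $a<b$,*

$$M(b)w(b)-M(a)w(a)=\int_a^bMQu\,dt+\sum_{a<t_j<b}\sigma_jM(t_j)a_j. \tag{9}$$

*As $u$ and $\sigma$ vary, the right-hand side ranges exactly over $\mathcal C(a,b)$.*

*Proof.* The equations for $X$ and $y$ use different branches only at times within $|\sigma|$ of some $t_j(\lambda)$. Gronwall's lemma gives existence on $J$ and the first estimate in (8). By (5), $y$ is a trajectory.

Taylor's formula and (5) give
$$\langle P,\nabla_pH_j(y,P-u)\rangle=H_j(y,P)+O(\varepsilon^2).$$
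So, at a time when $X$ uses the index $i$ and $y$ uses the index $j$,

$$\frac{d}{dt}\langle P,y-X\rangle=\langle\nabla_xH_i(X,P),y-X\rangle+H_i(X,P)-H_j(y,P)+O(\varepsilon^2).$$

If $i=j$, this is $O(\varepsilon^2)$. If $i\ne j$, it is $O(\varepsilon)$, because $(H_i-H_j)(X,P)$ vanishes at the nearby switching time. The second case occurs on a set of length $O(\varepsilon)$. Integration proves (8).

The point $y(t)$ is obtained by composing finitely many solution maps of differential equations. Each is $C^1$ in the initial point, the initial and final times, and $u$. Differentiating, we find $\dot w=Aw+Qu$ between switchings and $w(t_j+)-w(t_j-)=\sigma_ja_j$. This gives (9).

Finally, $MQ$ is piecewise continuous. Hence a vector is orthogonal to all right-hand sides of (9) exactly when it is orthogonal to $\mathcal C(a,b)$. ∎

## 3. Smooth normals to a closed set

In this section $S\subset\mathbb R^N$ is closed, $p_0\ne0$ is a proximal normal to $S$ at $x_0$, and $\lambda_0=(x_0,p_0)$.

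### 3.1 A characterization of smooth normals

**Definition 2.** The vector $p_0$ is a *$C^k$ normal* to $S$ at $x_0$ if, for every sufficiently small $\varepsilon>0$, the function $d_S$ is $C^k$ in a neighborhood of $x_0+\varepsilon p_0$.

This is much weaker than smoothness of $d_S^2$ near $x_0$, which characterizes submanifolds [18].

The proof below uses Minty's parametrization $(x,p)\mapsto x+\varepsilon p$, as is customary for Moreau envelopes of prox-regular functions [12, 17]. Here no prox-regularity is assumed.

**Proposition 1.** *For an $N$-dimensional $C^{k-1}$ submanifold $\Lambda\subset\mathbb R^{2N}$ through $\lambda_0$, the following are equivalent:*

- **(I)** *for some $\rho>0$, we have $\Lambda\subset\mathcal N_\rho(S)$ near $\lambda_0$;*
- **(O)** *for every $\rho>0$, we have $\mathcal N_\rho(S)\subset\Lambda$ near $\lambda_0$, the neighborhood depending on $\rho$.*

*Such a manifold exists if and only if $p_0$ is a $C^k$ normal.*

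*Proof.* Write $\Gamma_\varepsilon(x,p)=x+\varepsilon p$ and $z_0=x_0+\varepsilon p_0$.

*Step 1: (I) implies (O) and that $p_0$ is a $C^k$ normal.* Let $(x,p)\in\Lambda$ be close to $\lambda_0$. Adding the normal inequalities at $x$ and at $x_0$ gives

$$\langle p-p_0,x-x_0\rangle\ge-\frac{|p|+|p_0|}{2\rho}|x-x_0|^2.$$

Hence every tangent vector $(w,q)$ to $\Lambda$ at $\lambda_0$ satisfies $\langle q,w\rangle\ge-|p_0||w|^2/\rho$. If $0<\varepsilon|p_0|<\rho$, the equation $w+\varepsilon q=0$ thus forces $w=q=0$. So $\Gamma_\varepsilon$ is a $C^{k-1}$ diffeomorphism from a neighborhood of $\lambda_0$ in $\Lambda$ onto a neighborhood of $z_0$.

By (N2), the first component of its inverse is the unique nearest point $\pi(z)$. By (N3), $d_S$ is $C^k$ near $z_0$.

Now let $\rho'>0$, and take $\varepsilon|p_0|<\min\{\rho,\rho'\}$. If $(x,p)\in\mathcal N_{\rho'}(S)$ is close to $\lambda_0$, then $x+\varepsilon p=x'+\varepsilon p'$ for some $(x',p')\in\Lambda$ close to $\lambda_0$. By (N2), $x=x'$, and so $p=p'$. This proves (O).

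*Step 2: (O) implies (I).* Choose $\rho_0$ with $\lambda_0\in\mathcal N_{\rho_0}(S)$, and let $\varepsilon|p_0|=\rho_0/2$. For $z$ near $z_0$, pick any nearest point $x\in S$ and set $\lambda(z)=(x,(z-x)/\varepsilon)$. From $|z-x|\le|z-x_0|$ we get

$$|x-x_0|^2\le2\langle z-z_0,x-x_0\rangle+2\varepsilon\langle p_0,x-x_0\rangle\le2|z-z_0||x-x_0|+\tfrac12|x-x_0|^2.$$

Therefore $|\lambda(z)-\lambda_0|\le C|z-z_0|$. By (N2), $\lambda(z)\in\mathcal N_{\rho_0/4}(S)$ for $z$ near $z_0$. Then (O) gives $\lambda(z)\in\Lambda$.

For $v\in\mathbb R^N$, the quotients $(\lambda(z_0+sv)-\lambda_0)/s$ are bounded as $s\downarrow0$. Any cluster point is tangent to $\Lambda$ and is mapped to $v$ by $\Gamma_\varepsilon$. Thus the differential of $\Gamma_\varepsilon|_\Lambda$ at $\lambda_0$ is onto. Since $\dim\Lambda=N$, this map is a local diffeomorphism, and $\lambda(\cdot)$ is its inverse. So the points $\lambda(z)$ fill a neighborhood of $\lambda_0$ in $\Lambda$, which proves (I).

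*Step 3: a $C^k$ normal yields a manifold.* Fix a small $\varepsilon>0$ and let

$$\Lambda=\{(\pi(z),(z-\pi(z))/\varepsilon):\ z\text{ near }z_0\}.$$

By (N3), this is a $C^{k-1}$ graph in the linear coordinates $(x+\varepsilon p,x)$. By (N2), it passes through $\lambda_0$ and satisfies (I). ∎

### 3.2 Second order tangent directions

Let $E_S(x_0,p_0)$ be the set of $w\in\mathbb R^N$ for which there are $\varepsilon_i\downarrow0$ and $y_i\in S$ with

$$y_i=x_0+\varepsilon_iw+o(\varepsilon_i),\qquad\langle p_0,y_i-x_0\rangle=O(\varepsilon_i^2). \tag{10}$$

This cone is contained in $p_0^\perp$. It is the domain of the second subderivative of the indicator function of $S$ at $x_0$ for $p_0$ (see [20, Chapter 13]).

**Proposition 2.** *Let $p_0$ be a $C^k$ normal. Let $\Lambda$ be as in Proposition 1, with tangent space $L$ at $\lambda_0$.*

1. *The cone $E_S(x_0,p_0)$ is the projection of $L$ onto the first factor. In particular, it is a linear subspace.*
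2. *If its dimension is $N-1$, there is a $C^k$ function $\psi$ with $\psi(x_0)=0$, $\nabla\psi(x_0)=p_0$, and*
$$\{\psi=0\}\subset S\subset\{\psi\le0\}\quad\text{near }x_0 .$$

*Proof.* Let $E$ be the projection of $L$, and let $V=\{q:(0,q)\in L\}$. Then $\dim E+\dim V=N$. Fix $\rho$ as in (I).

For $(w,q)\in L$, take points $(x_\varepsilon,p_\varepsilon)=\lambda_0+\varepsilon(w,q)+o(\varepsilon)$ of $\Lambda$. The normal inequalities at $x_0$ and $x_\varepsilon$ give

$$C\varepsilon^2\ge\langle p_0,x_\varepsilon-x_0\rangle=\langle p_0-p_\varepsilon,x_\varepsilon-x_0\rangle-\langle p_\varepsilon,x_0-x_\varepsilon\rangle\ge-C\varepsilon^2.$$

Thus $E\subset E_S(x_0,p_0)$.

Next let $w,y_i,\varepsilon_i$ satisfy (10), with $\langle p_0,y_i-x_0\rangle\ge-c\varepsilon_i^2$. For $q\in V$, take points $(x_i,p_i)=\lambda_0+\varepsilon_i(0,q)+o(\varepsilon_i)$ of $\Lambda$. Since $\langle p_0,x_i-x_0\rangle\le C|x_i-x_0|^2=o(\varepsilon_i^2)$, we have

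$$\begin{aligned}\frac{|p_i|}{2\rho}|y_i-x_i|^2&\ge\langle p_0,y_i-x_0\rangle-\langle p_0,x_i-x_0\rangle+\langle p_i-p_0,y_i-x_i\rangle\\&\ge\varepsilon_i^2\big(\langle q,w\rangle-c+o(1)\big).\end{aligned}$$

So $\langle q,w\rangle\le c+|p_0||w|^2/(2\rho)$ for every $q$ in the subspace $V$. This forces $w\perp V$. We have shown $E\subset E_S(x_0,p_0)\subset V^\perp$, and the first assertion follows by comparing dimensions.

If $\dim E=N-1$, then $V=\mathbb Rp_0$. Hence $\Lambda$ meets $\{|p|=|p_0|\}$ transversally, and the projection $(x,p)\mapsto x$ is an immersion on the intersection. Locally, its image is a $C^{k-1}$ hypersurface $\Sigma\subset S$, carrying a $C^{k-1}$ field $p(x)$ with $(x,p(x))\in\mathcal N_\rho(S)$.

This field is orthogonal to $\Sigma$. Write $\Sigma$ as a graph over $p_0^\perp$. The partial derivatives of the graph function are, up to sign, quotients of components of $p(x)$, and hence are $C^{k-1}$. So $\Sigma$ is $C^k$. Choose a defining function $\psi$ with $\nabla\psi(x_0)=p_0$.

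A point near $x_0$ with $\psi>0$ has the form $x+\varepsilon p(x)$, with $x\in\Sigma$ and $\varepsilon>0$ small. By (N2), it does not belong to $S$. ∎

**Example 1.** Condition (I) is easy to check in the following cases.

**(a)** Suppose $\partial S$ is a $C^k$ hypersurface near $x_0$. Then $p_0$ is a $C^k$ normal and $E_S(x_0,p_0)=p_0^\perp$. Suppose instead that $S$ is a $C^k$ submanifold near $x_0$. Then $p_0$ is a $C^k$ normal and $E_S(x_0,p_0)$ is the tangent space. In both cases $\Lambda$ is a piece of the normal bundle.

**(b)** Let $S=\{g_1\le0,\dots,g_r\le0\}$ near $x_0$, where the $g_i$ are $C^k$, vanish at $x_0$, and have independent gradients. Write $p_0=\sum\mu_i\nabla g_i(x_0)$ with $\mu_i\ge0$. If all $\mu_i>0$, the normal bundle of $\{g_1=\dots=g_r=0\}$ satisfies (I).

If some $\mu_i=0$, consider a $C^2$ curve from $x_0$ along which $g_i=-\varepsilon$ and the other $g_l$ vanish. Its initial velocity belongs to $E_S(x_0,p_0)$, while the opposite vector does not. By Proposition 2, $p_0$ is not a $C^2$ normal.

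**(c)** Let $S$ be compact and convex, with support function $\varsigma$ of class $C^k$ near $p_0$. Then $\{(\nabla\varsigma(p),p)\}$ satisfies (I). For instance, all normals to $\{|x_1|^{4/3}+|x_2|^{4/3}\le1\}$ are $C^\omega$ normals, although the boundary is not $C^2$.

## 4. Sensitivity relations and their applications to regularity

We first show that proximal normals propagate with uniform constants along all extremals close to a given one. We then combine this with the results of Section 3.

### 4.1 Proximal normals and subgradients along extremals

The following theorem is a uniform version, allowing switchings, of the relations in [7, Theorem 3] and [14].

**Theorem 2.** *Let $\gamma$ be a simple $C^k$ extremal on $[0,\tau]$, with $U,\delta,\Phi$ as in Lemmas 1 and 2. Let $(x,p)\in U$, $(X,P)=\Phi_\cdot(x,p)$ and $0<t\le\tau+\delta$.*

1. *If $(x,p)\in\mathcal N_\rho(\mathcal K_t)$, then $X$ is the only trajectory on $[0,t]$ from $x$ to $\mathcal K$, and $\Phi_t(x,p)\in\mathcal N_{\rho'}(\mathcal K)$. Here $\rho'>0$ depends on $\rho$ but not on $(x,p,t)$.*
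2. *If $T(x)=t$ and $T$ satisfies (2), then $X$ is the only optimal trajectory from $x$, and*
$$T(X(s)+h)\ge T(X(s))+\langle P(s),h\rangle-c'|h|^2\qquad(0\le s\le t,\ |h|\le r').$$
*Here $c',r'>0$ depend on $c,r$ but not on $(x,p,t)$.*

*Proof.* (1) Let $y$ be a trajectory with $y(0)=x$ and $y(t)\in\mathcal K$. Every trajectory on $[0,t]$ ending at $y(t)$ starts in $\mathcal K_t$. On that set, the function

$$\ell(z)=\frac{|p|}{2\rho}|z-x|^2-\langle p,z-x\rangle$$

has a minimum at $x$. By Theorem 1, $y$ lifts to a solution of (4) starting at $(x,p)$. By Lemma 1, $y=X$.

Now let $X(t)+h\in\mathcal K$ with $|h|\le r_0$. Solve (7) with $s=t$, $u=0$ and $\sigma=0$. The solution $y$ starts in $\mathcal K_t$, so (8) yields

$$\langle P(t),h\rangle\le\langle p,y(0)-x\rangle+C|h|^2\le C(1+\rho^{-1})|h|^2.$$

We conclude by (N1).

(2) Since $x\in\mathcal K_t\subset\{T\le t\}$, the vector $p$ is a proximal normal to $\mathcal K_t$ at $x$. By part 1, $X$ is the only optimal trajectory, and $T(X(s))=t-s$. Solve (7) with $u=0$ and $\sigma=0$. For small $h$, (2) and (8) give

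$$T(X(s)+h)\ge T(y(0))-s\ge t-s+\langle p,y(0)-x\rangle-c|y(0)-x|^2\ge t-s+\langle P(s),h\rangle-c'|h|^2.\qquad∎$$

A proximal subgradient can also appear along the trajectory when none is given at its initial point.

**Proposition 3.** *Let $\gamma=(\bar x,\bar p)$ be a simple $C^k$ extremal on $[0,\tau]$ with $H(\gamma)=1$, $\bar x(\tau)\in\mathcal K$ and $T(\bar x(0))=\tau$. If $t\in(0,\tau)$ is non-switching and $\mathcal C(0,t)=\bar p(\tau)^\perp$, then $\bar p(t)\in\partial^{-,P}T(\bar x(t))$.*

*Proof.* Consider (7) along $\gamma$, with $s=0$ and $h=0$. By (9), the differential of $(u,\sigma,t')\mapsto y(t')$ at $(0,0,t)$ has range $\bar p(t)^\perp+\mathbb R\dot{\bar x}(t)$. This is $\mathbb R^n$, because $\langle\bar p(t),\dot{\bar x}(t)\rangle=-1$.

Apply the inverse function theorem on a suitable $n$-dimensional affine space of parameters. Every $z$ near $\bar x(t)$ then equals some $y(t')$, with $\|u\|_\infty+|\sigma|+|t'-t|\le Cd$, where $d=|z-\bar x(t)|$. By (8),

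$$O(d^2)=\langle\bar p(t'),z-\bar x(t')\rangle=\langle\bar p(t),z-\bar x(t)\rangle+t'-t+O(d^2).$$

Hence $T(z)\ge\tau-t'\ge T(\bar x(t))+\langle\bar p(t),z-\bar x(t)\rangle-Cd^2$. ∎

### 4.2 First application: a criterion for local $C^k$ regularity

Let $\gamma$ be a simple $C^k$ extremal on $[0,\tau]$ such that $\bar p(\tau)$ is a proximal normal to $\mathcal K$ at $\bar x(\tau)$. Write $E_{\mathcal K}=E_{\mathcal K}(\bar x(\tau),\bar p(\tau))$. For non-switching $t\in[0,\tau)$, the *rank condition* is

$$E_{\mathcal K}+\mathcal C(t,\tau)=\bar p(\tau)^\perp. \tag{$R_t$}$$

The key step is to carry the smoothness of a normal from $\mathcal K$ to the set $\mathcal G\subset\mathbb R^{n+1}$.

**Proposition 4.** *Let $x_0\in\mathcal R\setminus\mathcal K$ and $\tau=T(x_0)$. Let $(p_0,-\alpha_0)$ be a proximal normal to $\operatorname{epi}T$ at $(x_0,\tau)$, and suppose $(x_0,p_0)$ starts a simple $C^k$ extremal $\gamma$ on $[0,\tau]$. Then $\bar p(\tau)$ is a proximal normal to $\mathcal K$ at $\bar x(\tau)$.*

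*If it is a $C^k$ normal, then $(p_0,-\alpha_0)$ is a $C^k$ normal to $\mathcal G$ at $(x_0,\tau)$. Moreover, the space $E_{\mathcal G}=E_{\mathcal G}((x_0,\tau),(p_0,-\alpha_0))$ satisfies*

$$\dim E_{\mathcal G}=1+\dim\big(E_{\mathcal K}+\mathcal C(0,\tau)\big). \tag{11}$$

*Proof.* Since $(x_0,\tau)\in\mathcal G\subset\operatorname{epi}T$, the vector $(p_0,-\alpha_0)$ is a proximal normal to $\mathcal G$, and $p_0$ is one to $\mathcal K_\tau$. Theorem 2 gives the first assertion.

Suppose $\bar p(\tau)$ is a $C^k$ normal, and let $\Lambda$ be the manifold given by Proposition 1 for $\mathcal K$. Set

$$\widehat\Lambda=\big\{(x,t,p,-H(x,p)):\ (x,t,p)\text{ near }(x_0,\tau,p_0),\ \Phi_t(x,p)\in\Lambda\big\}.$$

By Lemma 1, this is a $C^{k-1}$ submanifold of dimension $n+1$.

*Step 1: $\widehat\Lambda$ satisfies (O) for $\mathcal G$.* Fix $\rho>0$, and let $(x,t,p,-\alpha)\in\mathcal N_\rho(\mathcal G)$ be close to $(x_0,\tau,p_0,-\alpha_0)$. Restrict the normal inequality to time $t$. Since $p_0\neq0$, we get $(x,p)\in\mathcal N_{\rho_1}(\mathcal K_t)$ for some $\rho_1>0$ independent of the point.

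By Theorem 2, $\Phi_t(x,p)\in\mathcal N_{\rho'}(\mathcal K)$ with $\rho'$ independent of the point. As $\Phi_t(x,p)$ is close to $\gamma(\tau)$, property (O) for $\mathcal K$ gives $\Phi_t(x,p)\in\Lambda$.

Write $(X,P)=\Phi_\cdot(x,p)$. The curve $s\mapsto(X(s),t-s)$ lies in $\mathcal G$ for small $s$ of either sign. Its velocity at $s=0$ is therefore orthogonal to $(p,-\alpha)$. This means $\alpha=-\langle p,\dot X(0)\rangle=H(x,p)$.

So the point belongs to $\widehat\Lambda$. This applies in particular to $(x_0,\tau,p_0,-\alpha_0)$ itself. By Proposition 1, $(p_0,-\alpha_0)$ is a $C^k$ normal to $\mathcal G$.

*Step 2: the dimension.* The manifold $\widehat\Lambda$ contains the curve $t\mapsto(\bar x(\tau-t),t,\bar p(\tau-t),-\alpha_0)$. Hence Proposition 2 gives

$$E_{\mathcal G}=\mathbb R(-\dot{\bar x}(0),1)\oplus(E_0\times\{0\}), \tag{12}$$

where $E_0$ is the first projection of the tangent space to $\Phi_\tau^{-1}(\Lambda)$ at $\gamma(0)$. It suffices to prove that $M(0)E_0=E_{\mathcal K}+\mathcal C(0,\tau)$.

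Let $w\in E_0$. Take a $C^1$ curve $\lambda_\varepsilon$ in $\Phi_\tau^{-1}(\Lambda)$, through $\gamma(0)$, whose first component is $x_0+\varepsilon w+o(\varepsilon)$. Write $(X_\varepsilon,P_\varepsilon)=\Phi_\cdot(\lambda_\varepsilon)$. Then $X_\varepsilon$ solves (7) along $\gamma$ with

$$s=\tau,\qquad h=X_\varepsilon(\tau)-\bar x(\tau),\qquad u=\bar p-P_\varepsilon,\qquad\sigma_j=t_j-t_j(\lambda_\varepsilon).$$

Here $u$ and $\sigma$ are $O(\varepsilon)$. By Proposition 2, $h=\varepsilon e+o(\varepsilon)$ with $e\in E_{\mathcal K}$. By (9), the vector $\varepsilon(e-M(0)w)$ is at distance $o(\varepsilon)$ from $\mathcal C(0,\tau)$. Thus $M(0)w\in E_{\mathcal K}+\mathcal C(0,\tau)$.

Conversely, let $e\in E_{\mathcal K}$ and $v\in\mathcal C(0,\tau)$. Choose $\xi_i\in\mathcal K$ and $\varepsilon_i$ as in (10) for $e$. Choose $(u,\sigma)$ for which the right-hand side of (9), with $a=0$ and $b=\tau$, equals $-v$. Let $y_i$ solve (7) along $\gamma$, with $s=\tau$ and data $(\xi_i-\bar x(\tau),\varepsilon_iu,\varepsilon_i\sigma)$.

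Then $y_i(0)\in\mathcal K_\tau$, and $y_i(0)=x_0+\varepsilon_iw+o(\varepsilon_i)$ with $M(0)w=e+v$. By (8),

$$\langle p_0,y_i(0)-x_0\rangle=\langle\bar p(\tau),\xi_i-\bar x(\tau)\rangle+O(\varepsilon_i^2)=O(\varepsilon_i^2).$$

So $(w,0)\in E_{\mathcal G}$ by (10), and $w\in E_0$ by (12). ∎

We can now prove the main result.

**Theorem 3.** *Assume (SH), and let $\mathcal K$ be any nonempty closed set. Let $x_0\in\mathcal R\setminus\mathcal K$, $\tau=T(x_0)$ and $p_0\in\partial^{-,P}T(x_0)$. Suppose that $(x_0,p_0)$ starts a simple $C^k$ extremal $(\bar x,\bar p)$ on $[0,\tau]$. This is automatic if $H$ is $C^k$ on $\{H>0\}$.*

*Then $\bar x$ is the only optimal trajectory from $x_0$, and $\bar p(\tau)$ is a proximal normal to $\mathcal K$ at $\bar x(\tau)$. For each non-switching $t\in[0,\tau)$, the following are equivalent:*

- **(a)** *$T$ is $C^k$ in a neighborhood of $\bar x(t)$;*
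- **(b)** *$\bar p(\tau)$ is a $C^k$ normal to $\mathcal K$, and $T$ has a proximal supergradient at $\bar x(t)$;*
- **(c)** *$\bar p(\tau)$ is a $C^k$ normal to $\mathcal K$, and $(R_t)$ holds.*

*If they hold, $T$ is $C^k$ near $\bar x(s)$ for every non-switching $s\in[0,t]$. It is also locally $C^{1,1}$ in a neighborhood of the whole arc $\bar x([0,t])$.*

*Proof.* The assertions preceding the equivalence follow from Remark 1, Theorem 2 and Proposition 4. Theorem 2 also gives $\bar p(t)\in\partial^{-,P}T(\bar x(t))$. Restricting the extremal to $[t,\tau]$, we may therefore prove the equivalence for $t=0$.

*(a) implies (b).* The supergradient clearly exists. Since $\nabla T(x_0)=p_0\ne0$, the set

$$\Lambda_0=\{(x,\mu\nabla T(x)):\ T(x)=\tau,\ x\text{ near }x_0,\ \mu\text{ near }1\}$$

is an $n$-dimensional $C^{k-1}$ submanifold. We have $\{T=\tau\}\subset\mathcal K_\tau\subset\{T\le\tau\}$. So Taylor's formula and (N1) give $\Lambda_0\subset\mathcal N_\rho(\mathcal K_\tau)$ for some $\rho$. By Lemma 1 and Theorem 2, $\Phi_\tau(\Lambda_0)$ is an $n$-dimensional $C^{k-1}$ submanifold satisfying (I) for $\mathcal K$. By Proposition 1, $\bar p(\tau)$ is a $C^k$ normal.

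*(b) implies (c).* The supergradient must equal $p_0$. Hence $T(x_0+\varepsilon w)=\tau+\varepsilon\langle p_0,w\rangle+O(\varepsilon^2)$ for each $w$. Apply Proposition 4 with $\alpha_0=1$. Since $\mathcal G$ contains the graph of $T$, every vector $(w,\langle p_0,w\rangle)$ belongs to $E_{\mathcal G}$. Thus $\dim E_{\mathcal G}=n$, and (11) gives $(R_0)$.

*(c) implies (a).* By Proposition 4, $(p_0,-1)$ is a $C^k$ normal to $\mathcal G$ and $\dim E_{\mathcal G}=n$. Proposition 2 and the implicit function theorem provide a $C^k$ function $\theta$, with $\theta(x_0)=\tau$, such that

$$\operatorname{graph}\theta\subset\mathcal G\subset\operatorname{epi}\theta\quad\text{near }(x_0,\tau).$$

The first inclusion gives $T\le\theta$ near $x_0$. Together with lower semicontinuity, this shows that $T(x)\to\tau$ as $x\to x_0$. The second inclusion then applies to $(x,T(x))$ and gives $T\ge\theta$. Hence $T=\theta$ near $x_0$.

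*The last assertions.* Suppose (a)–(c) hold at $t$. Since $(R_t)$ implies $(R_s)$ for non-switching $s\le t$, the function $T$ is $C^k$ near each such $\bar x(s)$, and in particular near $x_0$.

Let $t_j<t$ be a switching time. For $x$ near $x_0$, put $(X,P)=\Phi_\cdot(x,\nabla T(x))$. By Theorem 2, $X$ is optimal, $P(t)=\nabla T(X(t))$, and $P(t_j)$ is a proximal subgradient at $X(t_j)$ with constants independent of $x$.

Solve (7) with $s=t_j$, $u=0$ and $\sigma=0$. Using (8) and the smoothness of $T$ near $\bar x(t)$, we obtain

$$T(X(t_j)+h)\le T(y(t))+t-t_j\le T(X(t_j))+\langle P(t_j),h\rangle+C|h|^2.$$

Thus $\nabla T(X(t_j))=P(t_j)$. As $\Phi_{t_j}$ is injective, so is the continuous map $x\mapsto X(t_j)$. By invariance of domain, its image is a neighborhood of $\bar x(t_j)$.

On this neighborhood $T$ satisfies uniform quadratic bounds from both sides. It is therefore locally semiconvex and semiconcave, and hence locally $C^{1,1}$ [8, Corollary 3.3.8]. ∎

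The first part of the next corollary contains [7, Theorem 6].

**Corollary 1.** *Assume (SH), and let $H$ be $C^k$ on $\{H>0\}$. Let $x_0\in\mathcal R\setminus\mathcal K$ satisfy $\partial^{-,P}T(x_0)\ne\emptyset$, and let $\tau,\bar x,\bar p$ be as in Theorem 3.*

1. *If $\partial\mathcal K$ is a $C^k$ hypersurface near $\bar x(\tau)$, then $T$ is $C^k$ in a neighborhood of $\bar x([0,\tau))$.*
2. *If $\mathcal K$ has the inner sphere property and $T$ is $C^k$ near $x_0$, then $\partial\mathcal K$ is a $C^k$ hypersurface near $\bar x(\tau)$.*
3. *Suppose $\nabla_p^2H$ has rank $n-1$ on $\{H>0\}$. Then, for any closed $\mathcal K$, the function $T$ is $C^k$ near $x_0$ if and only if $\bar p(\tau)$ is a $C^k$ normal. In that case $T$ is $C^k$ in a neighborhood of $\bar x([0,\tau))$.*

*Proof.* Part 1 follows from Theorem 3 and Example 1(a). In part 3 we have $\mathcal C(t,\tau)=\bar p(\tau)^\perp$ for all $t<\tau$, so the rank condition always holds.

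In part 2, $\bar p(\tau)$ is a $C^k$ normal by Theorem 3. The inner ball at $\bar x(\tau)$ has outer normal $\bar p(\tau)$, so $E_{\mathcal K}=\bar p(\tau)^\perp$. Proposition 2 gives $\{\psi=0\}\subset\mathcal K\subset\{\psi\le0\}$ near $\bar x(\tau)$. The inner balls at the points of $\{\psi=0\}$ are tangent to this hypersurface and have a fixed radius. They therefore cover $\{\psi\le0\}$ near $\bar x(\tau)$. Hence $\mathcal K=\{\psi\le0\}$ there. ∎

**Corollary 2.** *Assume (SH), let $H$ be $C^k$ on $\{H>0\}$, and let $\partial\mathcal K$ be a $C^k$ hypersurface. Then the set $\{x\in\mathcal R\setminus\mathcal K:\partial^{-,P}T(x)\ne\emptyset\}$ is open in $\mathbb R^n$ and dense in $\mathcal R\setminus\mathcal K$, and $T$ is $C^k$ on it.*

*Proof.* Openness and regularity follow from Corollary 1. A lower semicontinuous function has proximal subgradients on a dense subset of its domain [10, Chapter 1, Theorem 3.1]. ∎

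**Remark 2.** In the situation of Proposition 3, Theorem 3 applies with $\bar x(t)$ as initial point. So (c) is then necessary and sufficient for $T$ to be $C^k$ near $\bar x(t)$, with no subgradient assumed.

### 4.3 Second application: horizontal normals

Without Petrov's condition, $\operatorname{epi}T$ may have horizontal normals. The function $T$ cannot be smooth near such a point, but its graph can still lie in a smooth hypersurface.

**Theorem 4.** *Assume (SH). Let $x_0\in\mathcal R\setminus\mathcal K$, $\tau=T(x_0)$, and let $(p_0,0)$ be a proximal normal to $\operatorname{epi}T$ at $(x_0,\tau)$. Suppose that $(x_0,p_0)$ starts a simple $C^k$ extremal on $[0,\tau]$, that $\bar p(\tau)$ is a $C^k$ normal to $\mathcal K$, and that $(R_0)$ holds.*

*Then there are a neighborhood $W$ of $x_0$, an open interval $I\ni\tau$, and $\psi\in C^k(W\times I)$, with $\nabla\psi(x_0,\tau)=(p_0,0)$, having the following property. For $x\in W$, we have $T(x)\in I$ if and only if $\psi(x,\cdot)$ has a zero in $I$. In that case $T(x)$ is its first zero.*

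*Proof.* Propositions 4 and 2 give a $C^k$ function $\psi$, with the stated gradient, such that $\{\psi=0\}\subset\mathcal G\subset\{\psi\le0\}$ on some $W\times[\tau-\eta,\tau+\eta]$.

Since $T(x_0)=\tau$, the function $\psi(x_0,\cdot)$ has no zero in $[\tau-\eta,\tau)$. Suppose it is negative there. For small $s>0$ we have $\psi(x_0+sp_0,t)>0$ at $t=\tau$, and hence also at some $t<\tau$ close to $\tau$. Then $\psi(x_0+s'p_0,t)=0$ for some $s'\in(0,s)$. So $(x_0+s'p_0,\tau)\in\operatorname{epi}T$, which contradicts (N2) when $s$ is small.

Thus $\psi(x_0,\tau-\eta)>0$. Shrink $W$ so that $\psi(\cdot,\tau-\eta)>0$ and $T>\tau-\eta$ on $W$, and let $I=(\tau-\eta,\tau+\eta)$. Every zero $t\in I$ of $\psi(x,\cdot)$ satisfies $T(x)\le t$. Conversely, if $T(x)\in I$, then $\psi(x,T(x))\le0$, so there is a zero in $(\tau-\eta,T(x)]$. These two facts prove the theorem. ∎

**Example 2.** We close with some systems that show the range of the results and the role of their hypotheses.

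**(a) Degenerate Hamiltonians.** Let $F(x)=\{f_0(x)+\sum_{i=1}^ru_if_i(x):|u|\le1\}$, with $C^k$ fields of sublinear growth and $f_0(x)\in\operatorname{span}\{f_1(x),\dots,f_r(x)\}$. Then
$$H=-\langle f_0,p\rangle+\Big(\sum_{i=1}^r\langle f_i,p\rangle^2\Big)^{1/2}$$
is $C^k$ on $\{H>0\}$. Corollaries 1 and 2 apply with no bracket condition and no semiconcavity assumption on $T$.

**(b) Bang-bang extremals.** Let $F=\operatorname{co}\{f_1,\dots,f_r\}$, with $C^k$ fields of sublinear growth. Consider an extremal along which a single field maximizes $-\langle f_i,\bar p\rangle$, except at finitely many interior times. Suppose that at those times exactly two fields $f_i,f_l$ do so, with $\langle\bar p,[f_i,f_l]\rangle\ne0$. This is a simple $C^k$ extremal, and $Q=0$.

Assume it starts from a proximal subgradient at $x_0$ and is defined on $[0,T(x_0)]$. If $\partial\mathcal K$ is a $C^k$ hypersurface, then $T$ is locally $C^{1,1}$ near $\bar x([0,\tau))$ and $C^k$ near its non-switching points. If $\mathcal K$ is a point, then $T$ is $C^k$ near a non-switching point $\bar x(t)$, $t<\tau$, exactly when the vectors $M(t_j)a_j$ with $t_j>t$ have rank $n-1$.

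**(c) The hypothesis on the extremal cannot be omitted.** Let $F\equiv[-1,1]^2$, and let $\mathcal K$ be the unit disc. The function $T$ is finite and convex, so it has proximal subgradients everywhere. At $(2,1)$, the level curve $\{T=1\}$ passes from a segment to a circular arc. Hence $T$ is not $C^2$ near this point, although the target is analytic. Here $\bar p\equiv(1,0)$ stays on a kink of $H=|p_1|+|p_2|$.

**(d) The rank condition is not automatic.** Let $F\equiv\{|v_1|^{4/3}+|v_2|^{4/3}\le1\}$ and $\mathcal K=\{0\}$. Then $H=(p_1^4+p_2^4)^{1/4}$ is analytic for $p\ne0$, and $T(x)=(|x_1|^{4/3}+|x_2|^{4/3})^{3/4}$ is convex. We have $E_{\mathcal K}=\{0\}$, and $Q$ vanishes exactly when $p_1p_2=0$. Accordingly, $T$ is analytic off the axes and is not $C^2$ near any point on them.

**(e) A horizontal normal.** Let $F\equiv\{(1,0)\}$, let $\mathcal K$ be the unit disc, and take $x_0=(-1,1)$ and $p_0=(0,1)$. Theorem 4 applies, with $2\psi=(x_1+t)^2+x_2^2-1$. Near $x_0$, the function $T$ equals $-x_1-\sqrt{1-x_2^2}$ for $x_2\le1$ and is infinite for $x_2>1$.

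## References

1. A. Agrachev, Any sub-Riemannian metric has points of smoothness, *Dokl. Math.* 79 (2009).
2. A. Agrachev, M. Motta, Second order optimality conditions for piecewise regular extremals in optimal control, arXiv:2607.10434.
3. A. Agrachev, G. Stefani, P. Zezza, Strong optimality for a bang-bang trajectory, *SIAM J. Control Optim.* 41 (2002).
4. P. Albano, P. Cannarsa, T. Scarinci, Partial regularity for solutions to subelliptic eikonal equations, arXiv:1801.02847.
5. P. Cannarsa, H. Frankowska, From pointwise to local regularity for solutions of Hamilton–Jacobi equations, *Calc. Var. Partial Differential Equations* 49 (2014).
6. P. Cannarsa, H. Frankowska, T. Scarinci, Second-order sensitivity relations and regularity of the value function for Mayer's problem in optimal control, arXiv:1408.5354.
7. P. Cannarsa, T. Scarinci, Conjugate times and regularity of the minimum time function with differential inclusions, in *Analysis and Geometry in Control Theory and its Applications*, Springer INdAM Ser. 11 (2015), 85–110; arXiv:1501.01503.
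8. P. Cannarsa, C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*, Birkhäuser, 2004.
9. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.
10. F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, 1998.
11. H. Frankowska, L. V. Nguyen, Local regularity of the minimum time function, *J. Optim. Theory Appl.* 164 (2015), 68–91.
12. N. T. V. Hang, E. Sarabi, Smoothness of subgradient mappings and its applications in parametric optimization, arXiv:2311.06026.
13. S. Kolasiński, M. Santilli, Regularity of distance functions from arbitrary closed sets, arXiv:2106.15955.
14. L. V. Nguyen, Variational analysis and regularity of the minimum time function for differential inclusions, arXiv:1502.04846.
15. L. V. Nguyen, Optimality conditions and local regularity of the value function for the optimal exit time problem, arXiv:1705.03257.
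16. C. Pignotti, Rectifiability results for singular and conjugate points of optimal exit time problems, *J. Math. Anal. Appl.* 270 (2002), 681–708.
17. R. A. Poliquin, R. T. Rockafellar, Generalized Hessian properties of regularized nonsmooth functions, *SIAM J. Optim.* 6 (1996).
18. J.-B. Poly, G. Raby, Fonction distance et singularités, *Bull. Sci. Math.* 108 (1984).
19. L. Rifford, E. Trélat, Morse–Sard type results in sub-Riemannian geometry, *Math. Ann.* 332 (2005), 145–159.
20. R. T. Rockafellar, R. J.-B. Wets, *Variational Analysis*, Springer, 1998.
21. P. R. Wolenski, Y. Zhuang, Proximal analysis and the minimal time function, *SIAM J. Control Optim.* 36 (1998).
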